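# Instance-Optimal Regret in Polynomial Time for Nonstochastic Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear partial monitoring, both the loss and the feedback are linear in a hidden vector drawn from an infinite set. For the adversarial problem with $k$ actions in dimension $d$, Di Gennaro, Eldowa and Cesa-Bianchi gave an efficient policy with regret of order $\sqrt T$ in locally observable games and $T^{2/3}$ in globally observable ones. They left open how the minimax regret depends on the game. We give an efficient policy that is nearly minimax on each individual game. Its regret is at most $O(\tau\log k)$ times the minimax regret, plus a term of order $kd\log k$ that depends neither on $T$ nor on the observation matrices. Here $\tau=1$ for ellipsoidal loss spaces, and $\tau=O(\sqrt{\log k})$ for the polar set of the actions. The policy solves one semidefinite program per round, needs no observability assumption, and retains the earlier guarantees up to universal constants. We identify the leading constants of both regimes, up to logarithmic factors, as values of explicit design problems. The earlier bounds turn out to be polynomially loose in both regimes.

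## 1 Introduction

A partial monitoring problem is a repeated game in which the loss of the learner is hidden, and only a signal depending on the chosen action is revealed. In the linear version [14, 15, 19], action $a$ incurs the loss $\psi_a^\top\ell_t$ and reveals $M_a^\top\ell_t$. Linear bandits, feedback graphs and dueling feedback are special cases. With finitely many actions, observability conditions decide whether the minimax regret $R_T^*$ grows like $\sqrt T$, $T^{2/3}$ or $T$. Games in the same class can nevertheless differ in difficulty by arbitrarily large factors.

Our starting point is the work of Di Gennaro, Eldowa and Cesa-Bianchi [5] on the nonstochastic setting. They combine exploration-by-optimization (EXO) [18] with a least-squares loss estimator. Their Theorems 1 and 2 give regret of order

$$L\beta_{\rm loc}\sqrt{dT\log k}\qquad\text{and}\qquad (L\beta_{\rm glo}T)^{2/3}(d\log k)^{1/3}$$

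in locally and globally observable games respectively, along with refinements for rich feedback. Here $L$ is a scale parameter, and the $\beta$'s measure how well the observations align with the losses. These bounds are tight in several examples, but the general lower bounds of [5] capture only the exponent of $T$. Determining the dependence on the game is posed there as an open direction.

### 1.1 Contributions

Our main result, Theorem 1, gives a single policy that satisfies

$$R_T\le C\,\tau\log k\cdot R_T^*+C\,Dkd\log k \tag{1}$$

on every game with a symmetric loss space, at every horizon. The constant $C$ is universal, $D$ is the largest one-round loss difference, and $\tau$ depends only on the loss space. The last term can be dropped when $T\ge k^2d^2$.

If the loss space is cut out by $m$ centered convex quadratic constraints, then $\tau=O(\sqrt{\log 2m})$ and each round requires a semidefinite program of polynomial size. This covers Euclidean balls, cubes and polar sets, and hence the loss spaces of all the examples in [5]. On every loss space allowed in [5], the policy also attains the bounds of both theorems of that paper, up to universal constants (Proposition 3).

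The reason for (1) is that, up to the factor $\tau$, an adversary with infinitely many outcomes is summarized by a mean vector and a second-moment matrix. Linear estimators therefore suffice, provided that they are optimized and allowed to be biased.

Theorems 2 and 3 replace the alignment constants of [5] by two design values, $\kappa_{\rm loc}$ and $\kappa_{\rm glo}$, which appear in both upper and lower bounds for every game. Ignoring logarithms, we gain a factor $d$ in a locally observable example. We also determine the leading constant of composite graph feedback, whose tightness was left open in [5]. On the bipartite graphs considered there, the gain is $k^{1/3}$.

### 1.2 Additional related works

General EXO [17] optimizes over all estimation functions, which is an infinite-dimensional problem in our setting. Lattimore [16] showed that an information ratio determines the exponent of $T$, a result that does not control the dependence on the game. Foster et al. [8] bound adversarial regret from both sides through the convexified decision-estimation coefficient. Their lower bounds require observed losses, and their policy also optimizes over arbitrary estimators. Recent work gives efficient rate-optimal policies for stochastic contextual games with finitely many outcomes [2], and studies stochastic linear bandits with parameter noise [7].

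The closest precedent for (1) is due to Kocák and Carpentier [13], who give an efficient, nearly minimax policy for every feedback graph with self-loops. Our design criterion extends the idea behind their problem complexity to arbitrary features, observations and noise. Gap-weighted designs appear in stochastic bandits in [9, 21].

The near-optimality of linear estimators is classical in statistics [6]. Computing them through a semidefinite relaxation over second moments follows [11] and [4]. Our forecaster is an implicitly normalized forecaster [1]. Slowing its updates on unlikely actions is an idea of Bubeck, Cohen and Li [3], and polynomial potentials were used to remove $\log T$ factors in [22].

## 2 Preliminaries

**Notation.** We write $\Delta_k$ for the probability simplex, $e_a$ for a standard basis vector, and $\operatorname{col}(M)$ for the column space of $M$. We set $\rho:=3+\log k$.

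### 2.1 Problem setting

Each action $a\in\mathcal A=[k]$ has a known feature $\psi_a\in\mathbb R^d$ and a known matrix $M_a$ with $d$ rows. An oblivious adversary fixes $\ell_1,\dots,\ell_T$ in a compact convex set $\mathcal L$. In round $t$, the learner draws $A_t$ and observes $M_{A_t}^\top\ell_t$. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\psi_{A_t}^\top\ell_t-\min_{a\in\mathcal A}\sum_{t=1}^T\psi_a^\top\ell_t,$$

and $R_T^*$ is the infimum over policies of its supremum over sequences.

We take $\mathcal L$ to be symmetric about the origin with nonempty interior. A lower-dimensional symmetric set reduces to this case by projecting features and observations onto its span. For a non-symmetric set, our upper bounds apply through its symmetric convex hull.

Let $\|\cdot\|_{\mathcal L}$ be the norm with unit ball $\mathcal L$, and $\|x\|_*=\max_{\ell\in\mathcal L}x^\top\ell$ its dual. Put $D=\max_{a,b}\|\psi_a-\psi_b\|_*$ and assume $D>0$. The matrix $H$ has the features as columns. The set $\mathcal A^*$ contains one action for each vertex of their convex hull.

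The gap of $a$ under $\theta\in\mathbb R^d$ is $\gamma_\theta(a)=\max_b(\psi_a-\psi_b)^\top\theta$. We write $\gamma_\theta(\nu)=\sum_c\nu(c)\gamma_\theta(c)$ for $\nu\in\mathbb R_+^k$, and $\mathcal P(\theta)$ for the set of actions with zero gap.

A game is *globally observable* if every $\psi_a-\psi_b$ lies in $\sum_c\operatorname{col}(M_c)$. It is *locally observable* if, for every convex $\Theta\subseteq\mathbb R^d$, the same holds with $a,b,c$ restricted to $\bigcup_{\theta\in\Theta}\mathcal P(\theta)$ [14].

We fix a *moment set* $\mathcal S$. This is a compact convex set of positive semidefinite matrices such that

$$\ell\ell^\top\in\mathcal S\quad\text{for all }\ell\in\mathcal L,\qquad\qquad x^\top\Sigma x\le\|x\|_*^2\quad\text{for all }\Sigma\in\mathcal S,\ x\in\mathbb R^d. \tag{2}$$

For a standard Gaussian vector $g$, define

$$\tau^2=\max_{\Sigma\in\mathcal S}\mathbb E\|\Sigma^{1/2}g\|_{\mathcal L}^2 .$$

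The convex hull of the matrices $\ell\ell^\top$ is always a moment set, and its $\tau$ is the Gaussian type-2 constant of $\|\cdot\|_{\mathcal L}$. Our main case is

$$\mathcal L=\{\ell:\ell^\top S_j\ell\le1,\ j\in[m]\},\qquad \mathcal S=\{\Sigma\succeq0:\operatorname{tr}(S_j\Sigma)\le1,\ j\in[m]\}, \tag{3}$$

with $S_j\succeq0$. Here $\tau\le2\sqrt{\log 2m}$, and $\tau=1$ if $m=1$ (Lemma 4). The cube has $m=d$. The polar set $\{\ell:\max_a|\psi_a^\top\ell|\le1\}$ has $m=k$.

### 2.2 A design criterion and lower bounds

A *linear estimator* is a tuple $v=(v_c)_{c\in\mathcal A}$ with $v_c\in\operatorname{col}(M_c)$. A learner who draws $c\sim\pi$ can compute $v_c^\top\ell/\pi(c)$. For a target $x\in\mathbb R^d$ and weights $\nu\in\mathbb R_+^k$, its bias and second moment are

$$B(v;x)=\Big\|x-\sum_cv_c\Big\|_*,\qquad V(v;\nu,\Sigma)=\sum_c\frac{v_c^\top\Sigma v_c}{\nu(c)} .$$

A term with $\nu(c)=0$ equals $0$ if $v_c=0$, and $+\infty$ otherwise. The function $V$ is subadditive and positively homogeneous in $(v,\nu)$, and nonincreasing in $\nu$. For real $n>0$, let

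$$E_n(x;\pi,\Sigma)=\min_v\Big\{B(v;x)+\sqrt{V(v;\pi,\Sigma)/n}\Big\}.$$

The minimum is attained, since it is the distance to a subspace in a finite-dimensional seminormed space.

**Definition 1.** A number $\varepsilon>0$ is *$n$-attainable* if, for every $\theta\in\mathcal L$ and $\Sigma\in\mathcal S$, there is $\pi\in\Delta_k$ with $\gamma_\theta(\pi)\le\varepsilon$ and

$$E_n(\psi_a-\psi_b;\pi,\Sigma)\le\varepsilon\qquad\text{whenever }\gamma_\theta(a),\gamma_\theta(b)\le\varepsilon .$$

Let $\varepsilon(n)$ be the infimum of the $n$-attainable numbers.

In words, $n$ samples from some $\varepsilon$-optimal distribution must suffice to compare any two $\varepsilon$-optimal actions to accuracy $\varepsilon$. Taking $v=0$ shows that $\varepsilon(n)\le D$.

**Lemma 1.** Every $\varepsilon>\varepsilon(n)$ is $n$-attainable. The function $n\mapsto n\,\varepsilon(n)^2$ is nondecreasing, and it is at least $D^2$ for $n\ge1$.

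**Proposition 1.** For every game and every $T$,

$$R_T^*\ge\frac T{54}\,\varepsilon(3600\tau^2T).$$

The proofs are in Appendices A and G. The adversary in Proposition 1 uses a smooth, compactly supported modification of Gaussian noise. This avoids the $\log T$ loss caused by truncation in [5].

### 2.3 Examples

Both examples use $\mathcal L=[-1,1]^d$ and $\mathcal S=\{\Sigma\succeq0:\Sigma_{jj}\le1\text{ for all }j\}$.

**Hadamard observers.** Let $d\ge2$ be a power of two, and let $h_1,\dots,h_d\in\{\pm1\}^d$ be orthogonal. Action $(a,i)\in[d]^2$ has feature $e_a$ and observation vector $h_i/d$.

**Composite graph feedback** [5]. The actions are the vertices of an undirected graph with all self-loops, and $\psi_a=e_a$. Playing $c$ reveals the average loss over its neighborhood, so $M_c\in\Delta_k$. The game is globally observable exactly when $\mathbf M=(M_1,\dots,M_k)$ is invertible [5].

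## 3 Exploration-by-Optimization over Linear Estimators

The policy maintains a distribution $q$ on $\mathcal A^*$ through the link function

$$\varphi(u)=\begin{cases}e^u/k,&u\ge0,\\ (1-2u/3)^{-3/2}/k,&u<0.\end{cases}$$

Given scores $z\in\mathbb R^{\mathcal A^*}$, let $\mu$ be the unique number for which

$$q(a)=\varphi(z(a)-\mu) \tag{4}$$

sums to one, and set $s(a)=\min\{1,(kq(a))^{2/3}\}$. Actions of mass at least $1/k$ evolve as under exponential weights. The others are slowed by the factor $s(a)$.

**Lemma 2.** Start from $z_1=0$ and update $z_{t+1}=z_t-\eta\hat y_t$. Suppose that $4\eta s_t(a)|\hat y_t(a)|\le1$ for all $t$ and $a$. Then, for every $b\in\mathcal A^*$ and any number of rounds,

$$\sum_t\langle q_t-e_b,\hat y_t\rangle\le\frac\rho\eta+\eta\sum_t\sum_{a\in\mathcal A^*}q_t(a)s_t(a)\hat y_t(a)^2 .$$

Given $q$ and $\eta$, we choose a distribution $p\in\Delta_k$, an anchor $x\in H\Delta_k$, and a linear estimator $v^a$ for each $a\in\mathcal A^*$. They are chosen to minimize

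$$\|H(p-q)\|_*+2\max_{a\in\mathcal A^*}B(v^a;\psi_a-x)+\eta\max_{\Sigma\in\mathcal S}\sum_{a\in\mathcal A^*}q(a)s(a)V(v^a;p,\Sigma) \tag{5}$$

subject to

$$4\eta s(a)\|v^a_c\|_*\le p(c)\qquad\text{for all }a\in\mathcal A^*,\ c\in\mathcal A. \tag{6}$$

This is a finite-dimensional convex program. Under (3) it is a semidefinite program (Appendix E).

Let $\Lambda_\eta$ be the supremum of its value over all $q$ with support $\mathcal A^*$. This quantity is nondecreasing in $\eta$. The choice $p=q$, $v^a=0$ shows that $\Lambda_\eta\le2D$.

> **Algorithm 1.** Input: the game, $\mathcal S$ and $T$. Set $\eta=1/D$ and $z=0$. In each round $t$:
>
> 1. Compute $q$ by (4). Find a feasible $(p,x,v)$ whose objective (5) is within $\rho/(\eta T)$ of the optimum.
> 2. If this objective exceeds $2\rho/(\eta T)$, halve $\eta$, reset $z=0$, and return to step 1.
> 3. Draw $A_t\sim p$. Set $\hat y_t(a)=(v^a_{A_t})^\top\ell_t/p(A_t)$ and $z\leftarrow z-\eta\hat y_t$.

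From now on, $R_T$ denotes the worst-case regret of Algorithm 1. Proofs for this section are in Appendix B.

**Proposition 2.** For every $\eta\in(0,1/D]$, we have $R_T\le8\max\{\rho/\eta,\ T\Lambda_\eta\}$.

The least-squares estimator is one candidate in (5), so the guarantees of [5] carry over.

**Proposition 3.** Consider a globally observable game. Let $\Lambda_\eta^*$ be the value of the program of [5] with stability parameter $\delta$, recalled in (10). For every $\eta$ at which that program is feasible,

$$R_T\le32\rho/\eta+8(\eta\Lambda^*_\eta+D\delta)T.$$

Theorems 1 and 2 of [5] are upper bounds on $\Lambda^*_\eta$, and these bounds do not change when $\mathcal L$ is replaced by its symmetric convex hull. Algorithm 1 therefore attains every regret bound derived from them, up to a universal factor, without knowing their constants.

The main step is to bound $\Lambda_\eta$ by the criterion that appears in the lower bound.

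**Lemma 3.** For all $\eta,n>0$,

$$\Lambda_\eta\le3\varepsilon(n)+4\eta\rho\,n\,\varepsilon(n)^2\,(1+16\eta Dkd).$$

The proof fixes $(\theta,\Sigma)$ by the minimax theorem. As in [5], each action $b$ then passes its mass to a design that is roughly no worse than $b$. Here that design serves *every* action better than $b$. The second moment for an action is therefore inversely proportional to the total mass of the actions that are at least as bad. The slowdown $s$ keeps the resulting sum below $\rho$, and also makes (6) cheap to enforce.

**Theorem 1.** For every game and every $T$,

$$\frac T{54}\,\varepsilon(3600\tau^2T)\ \le\ R_T^*\ \le\ R_T\ \le\ 48\,T\,\varepsilon(T/\rho^2)+128\rho Dkd .$$

Consequently, for a universal constant $C$,

$$R_T\le C\tau\rho\,R_T^*+128\rho Dkd,$$

and $R_T\le C\tau\rho\,R_T^*$ whenever $T\ge k^2d^2$.

The multiplicative factor is $O(\log k)$ on ellipsoids, $O(\log k\sqrt{\log 2d})$ on the cube, and $O(\log^{3/2}k)$ on the polar set.

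## 4 Locally Observable Games

For long horizons, bias can be removed from Definition 1. Let

$$U(x;\nu,\Sigma)=\inf\{V(v;\nu,\Sigma):B(v;x)=0\},$$

with $\inf\emptyset=+\infty$, and define

$$\kappa_{\rm loc}=\sup_{\theta\in\mathbb R^d,\ \Sigma\in\mathcal S}\ \ \inf_{\pi\in\Delta_k:\ \gamma_\theta(\pi)\le1}\ \ \max_{a,b:\ \gamma_\theta(a),\gamma_\theta(b)\le1}U(\psi_a-\psi_b;\pi,\Sigma).$$

This is a $G$-optimal design problem with a gap budget and least favorable noise. Like $R_T^*$, and unlike $\beta_{\rm loc}$, it depends on each $M_c$ only through its column space.

**Theorem 2.** In every game, $n\,\varepsilon(n)^2\uparrow\kappa_{\rm loc}$. This limit is finite exactly when the game is locally observable. In that case,

$$R_T\le48\rho\sqrt{\kappa_{\rm loc}T}+128\rho Dkd\quad\text{for all }T,\qquad\qquad \liminf_{T\to\infty}\frac{R_T^*}{\sqrt T}\ge\frac{\sqrt{\kappa_{\rm loc}}}{3240\,\tau}.$$

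**Hadamard observers.** Here $d\le\kappa_{\rm loc}\le4d$ (Appendix F). For large $T$, the minimax regret is therefore $\sqrt{dT}$ up to factors logarithmic in $d$, and Algorithm 1 attains this rate. The bound from Theorem 1 of [5] is at least of order $d^{3/2}\sqrt{T\log d}$.

## 5 Globally Observable Games

Without local observability, the leading cost comes from playing suboptimal actions in order to compare optimal ones. The price of such a comparison, at unit variance, is

$$\kappa_{\rm glo}=\sup_{\theta\in\mathcal L,\ \Sigma\in\mathcal S}\inf\Big\{\gamma_\theta(\nu):\ \nu\in\mathbb R_+^k,\ \ U(\psi_a-\psi_b;\nu,\Sigma)\le1\ \text{ for all }a,b\in\mathcal P(\theta)\Big\}.$$

**Theorem 3.** In every globally observable game, $\kappa_{\rm glo}$ is finite and

$$\frac1{830}\Big(\frac{\kappa_{\rm glo}}{\tau^2}\Big)^{1/3}\le\liminf_{T\to\infty}\frac{R_T^*}{T^{2/3}}\le\limsup_{T\to\infty}\frac{R_T}{T^{2/3}}\le16(\rho\,\kappa_{\rm glo})^{1/3}.$$

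If the game is not locally observable, then $\kappa_{\rm glo}>0$.

**Composite graph feedback.** Let $u^{ab}=\mathbf M^{-1}(e_a-e_b)$. We show in Appendix F that

$$\kappa_{\rm glo}=2\max_{\emptyset\ne S\subsetneq\mathcal A}\ \min_{\pi}\ \max_{a,b\in S}\ \sum_{c\notin S}\frac{u^{ab}(c)^2}{\pi(c)}, \tag{7}$$

where $\pi$ ranges over distributions on $\mathcal A\setminus S$. For every graph with $\mathbf M$ invertible, this determines the coefficient of $T^{2/3}$ within a factor $O(\log^{2/3}k)$.

For the two families studied in [5], we obtain the following coefficients, ignoring logarithmic factors.

| Graph | $\kappa_{\rm glo}$ | Bound of [5] | Minimax regret and Algorithm 1 |
|---|---|---|---|
| Cycle, $k\equiv1\pmod 3$ | $\Theta(k^2)$ | $k^{2/3}$ | $k^{2/3}$ |
| Balanced complete bipartite, $k\ge4$ | $2(k+2)^2$ | $k$ | $k^{2/3}$ |

## 6 Limitations and Future Work

Theorem 1 leaves an additive term and the factor $\tau$, which can be as large as $\sqrt d$ outside the class (3). Neither can simply be deleted from the comparison between $R_T^*$ and $\varepsilon(\cdot)$.

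**Proposition 4.**

1. For $k$-armed bandits with losses in the Euclidean unit ball, $\kappa_{\rm loc}\le4$, while $R_k^*\ge(k-1)/2$.
2. For every odd $d\ge3$, there is a game with $\kappa_{\rm loc}\ge d-1$ and $R_T^*\le C\sqrt T$ for all $T$, where $C$ is universal.

The second example uses nonlinear decoding on an $\ell_1$ ball. We do not know an efficient instance-optimal policy for such loss spaces, or one with a purely multiplicative guarantee at all short horizons. Our lower bounds use the symmetry of $\mathcal L$, and we do not treat infinite action sets. The numerical constants have not been optimized.

## A Auxiliary Results

**Lemma 4.**

1. Every $\Sigma\in\mathcal S$ satisfies $\|\Sigma^{1/2}z\|_{\mathcal L}\le\|z\|_2$ for all $z$. Moreover, $1\le\tau\le\sqrt d$.
2. There is $\Sigma_0\in\mathcal S$ with $\|x\|_*^2\le d\,x^\top\Sigma_0x$ for all $x$.
3. The set $\mathcal S$ in (3) is a moment set with $\tau^2\le4\log 2m$. If $m=1$, then $\tau=1$.

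*Proof.* (1) By (2), $x^\top\Sigma^{1/2}z\le\|x\|_*\|z\|_2$ for all $x$. This gives the first claim and $\tau\le\sqrt d$. Taking $\Sigma=\ell\ell^\top$ with $\|\ell\|_{\mathcal L}=1$ gives $\tau\ge1$.

(2) This is the Kiefer–Wolfowitz argument. Let $\Sigma_0$ maximize $\log\det$ on $\mathcal S$. It is positive definite because $\mathcal L$ spans $\mathbb R^d$. First-order optimality in the direction $\ell\ell^\top-\Sigma_0$ gives $\ell^\top\Sigma_0^{-1}\ell\le d$ for all $\ell\in\mathcal L$. The claim follows by Cauchy–Schwarz.

(3) The set is compact because $\sum_jS_j\succ0$, and it contains every $\ell\ell^\top$. If $x^\top\Sigma x>0$, then $\ell=\Sigma x/\sqrt{x^\top\Sigma x}$ satisfies $\ell\ell^\top\preceq\Sigma$. Hence $\ell\in\mathcal L$ and $x^\top\Sigma x=(x^\top\ell)^2\le\|x\|_*^2$.

Next, $\|\Sigma^{1/2}g\|_{\mathcal L}^2=\max_jX_j$, where each $X_j$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most one. Thus $\mathbb EX_j\le1$, and Jensen's inequality gives $\mathbb Ee^{X_j/4}\le\sqrt2$. It follows that $\mathbb E\max_jX_j\le4\log(\sqrt2m)$. ∎

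*Proof of Lemma 1.* Suppose that $\varepsilon$ is $n$-attainable, and let $r\ge1$. Apply Definition 1 to $\theta/r$, and note that $E_{n/r^2}\le rE_n$. This shows that $r\varepsilon$ is $(n/r^2)$-attainable, and therefore also $n$-attainable. The first two claims follow.

For the last claim, choose $a,b$ and $\ell\in\mathcal L$ with $(\psi_a-\psi_b)^\top\ell=D$. Take $\theta=0$ and $\Sigma=\ell\ell^\top$. For any $v$, put $u=\sum_cv_c^\top\ell$. Then $B\ge|D-u|$, and $V\ge u^2$ by Cauchy–Schwarz. So $E_n\ge D/\sqrt n$ for $n\ge1$. ∎

## B Proofs of Section 3

*Proof of Lemma 2.* Let $\sigma(u)=\max\{1,1-2u/3\}$. Define $\Psi(u)=(e^u+2)/k$ for $u\ge0$, and $\Psi(u)=3\sigma(u)^{-1/2}/k$ for $u<0$. Then $\Psi>0$, $\Psi'=\varphi$ and $\varphi'=\varphi/\sigma$. At $u=z(a)-\mu$ we have $s(a)=1/\sigma(u)$, so $\varphi'(u)=q(a)s(a)$.

Suppose $|w|\le\sigma(u)/4$. Since $\sigma$ is $2/3$-Lipschitz, it is at least $\frac56\sigma(u)$ between $u$ and $u+w$. Since $0\le(\log\varphi')'\le5/(3\sigma)$ almost everywhere, $\varphi'\le e^{1/2}\varphi'(u)$ on that interval. Hence

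$$\Psi(u+w)\le\Psi(u)+\varphi(u)w+\varphi'(u)w^2. \tag{8}$$

Let $G(z)=\min_\mu\{\mu+\sum_{a\in\mathcal A^*}\Psi(z(a)-\mu)\}$. The minimizer is the $\mu$ of (4). Taking $\mu=0$ gives $G(0)\le3$. The tangent of $\Psi$ at $\log k$ gives $\Psi(u)\ge1+u-\log k$, so $G(z)\ge z(b)+1-\log k$. Keeping $\mu$ fixed during an update, (8) gives

$$G(z_{t+1})\le G(z_t)-\eta\langle q_t,\hat y_t\rangle+\eta^2\sum_aq_t(a)s_t(a)\hat y_t(a)^2 .$$

Sum over $t$ and divide by $\eta$. ∎

*Proof of Proposition 2.* Define $\eta_*\le\eta$ by $\rho/\eta_*=\max\{\rho/\eta,T\Lambda_\eta\}$. For $\eta'\le\eta_*$, we have $\Lambda_{\eta'}\le\Lambda_\eta\le\rho/(\eta'T)$, so the algorithm never halves such a rate. Every rate it uses therefore exceeds $\eta_*/2$.

Let $y_t=H^\top\ell_t$, and let $b\in\mathcal A^*$ be a best action in hindsight. Conditionally on the past,

$$|y_t(a)-x_t^\top\ell_t-\mathbb E_t\hat y_t(a)|\le B(v^a;\psi_a-x_t),\qquad \mathbb E_t\hat y_t(a)^2=V(v^a;p_t,\ell_t\ell_t^\top).$$

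The common shift $x_t^\top\ell_t$ cancels against $q_t-e_b$. Thus

$$\langle p_t-e_b,y_t\rangle\le\|H(p_t-q_t)\|_*+2\max_aB(v^a;\psi_a-x_t)+\mathbb E_t\langle q_t-e_b,\hat y_t\rangle. \tag{9}$$

By (6), Lemma 2 applies pathwise to each stretch of rounds with a constant rate. Its penalty terms form a geometric series with sum at most $4\rho/\eta_*$. The rate $\eta_t$ is determined before $A_t$ is drawn. In expectation, the quadratic term of round $t$ and the first two terms of (9) therefore total at most the accepted objective. That objective is at most $2\rho/(\eta_tT)\le4\rho/(\eta_*T)$. Hence $R_T\le8\rho/\eta_*$. ∎

*Proof of Proposition 3.* We first recall the program of [5]. For $\tilde p\in\Delta_k$, let $p=(1-\delta)\tilde p+\delta\mathbf 1/k$ and $Q=\sum_cp(c)M_cM_c^\top$. Write $x_{ab}=\psi_a-\psi_b$. The scale parameter $L$ satisfies

$$\|M_cM_c^\top Q^\dagger x_{ab}\|_*\le L\|M_c^\top Q^\dagger x_{ab}\|_2\qquad\text{for all }a,b,c,\tilde p.$$

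The value of the program is

$$\Lambda^*_\eta=\sup_q\min_{\tilde p}\Big\{\frac1\eta\|H(\tilde p-q)\|_*+L^2\sum_{a,b}q(a)q(b)\,x_{ab}^\top Q^\dagger x_{ab}\Big\}. \tag{10}$$

Here $q$ is supported in $\mathcal A^*$, and $\tilde p$ must satisfy

$$\max_{a,b}x_{ab}^\top Q^\dagger x_{ab}+\max_c\|M_c^\top Q^\dagger M_c\|\le\frac2{\eta L}.$$

Given $q$, take a minimizer $\tilde p$. Set $x=Hq$ and

$$v^a_c=p(c)M_cM_c^\top Q^\dagger\sum_bq(b)x_{ab}.$$

Global observability makes the bias zero. The constraint on $\tilde p$ and the AM–GM inequality give $L\|M_c^\top Q^\dagger x_{ab}\|_2\le1/\eta$. Hence $\|v_c^a\|_*\le p(c)/\eta$, so (6) holds at rate $\eta/4$. Summing over $c$ gives $\|\psi_a-Hq\|_*\le1/\eta$, and so $\eta/4\le1/D$.

By (2) and Jensen's inequality,

$$V(v^a;p,\Sigma)\le L^2\sum_bq(b)\sum_cp(c)\|M_c^\top Q^\dagger x_{ab}\|_2^2=L^2\sum_bq(b)\,x_{ab}^\top Q^\dagger x_{ab}.$$

Also $\|H(p-\tilde p)\|_*\le D\delta$. Thus $\Lambda_{\eta/4}\le\eta\Lambda^*_\eta+D\delta$, and Proposition 2 applies. ∎

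*Proof of Lemma 3.* Fix $q$ and $\varepsilon>\varepsilon(n)$, and put $K=n\varepsilon^2$.

**Step 1: exchanging minimum and maximum.** The objective (5) is the maximum over $(\theta,\Sigma)\in\mathcal L\times\mathcal S$ of

$$F=\gamma_\theta(p)-\gamma_\theta(q)+2\max_aB(v^a;\psi_a-x)+\eta\sum_aq(a)s(a)V(v^a;p,\Sigma). \tag{11}$$

The feasible set is compact and convex. The function $F$ is convex in $(p,x,v)$ and affine in $(\theta,\Sigma)$. It is continuous, because (2) and (6) bound the $c$-th term of each $V$ by a constant times $p(c)$. By Sion's theorem [20], it suffices to bound $\min F$ for a fixed pair $(\theta,\Sigma)$.

**Step 2: mixing the designs.** Let $\Sigma'=(\Sigma+\Sigma_0)/2$, with $\Sigma_0$ from Lemma 4. For every $w$,

$$w^\top\Sigma w\le2\,w^\top\Sigma'w,\qquad \|w\|_*^2\le2d\,w^\top\Sigma'w. \tag{12}$$

Pick $a_0\in\mathcal P(\theta)$ and set $x=\psi_{a_0}$. Order $\mathcal A^*$ by nondecreasing gap.

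For $b\in\mathcal A^*$, let $g_b=\max\{\gamma_\theta(b),\varepsilon\}$ and apply Definition 1 to the pair $(\varepsilon\theta/g_b,\Sigma')$. This yields $\pi^b$ with $\gamma_\theta(\pi^b)\le g_b$. For each $a\le b$, it also yields an estimator $v^{a,b}$ with

$$B(v^{a,b};\psi_a-x)\le\varepsilon,\qquad V(v^{a,b};\pi^b,\Sigma')\le K.$$

Define

$$\hat p=\sum_bq(b)\pi^b,\qquad P_a=\sum_{b\ge a}q(b),\qquad v^a=\frac1{P_a}\sum_{b\ge a}q(b)v^{a,b}.$$

Then $\gamma_\theta(\hat p)\le\gamma_\theta(q)+\varepsilon$, and $B(v^a;\psi_a-x)\le\varepsilon$ by convexity. By the monotonicity and subadditivity of $V$,

$$V(v^a;\hat p,\Sigma')\le\frac1{P_a^2}\sum_{b\ge a}V\big(q(b)v^{a,b};q(b)\pi^b,\Sigma'\big)\le\frac K{P_a}.$$

Let $f(t)=\min\{1,(kt)^{1/3}\}$. This function is nondecreasing, and $f(t)/t$ is nonincreasing. The intervals $(P_a-q(a),P_a]$ partition $(0,1]$, so

$$\sum_a\frac{q(a)f(q(a))}{P_a}\le\sum_aq(a)\frac{f(P_a)}{P_a}\le\int_0^1\frac{f(t)}t\,dt=\rho .$$

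Since $s(a)=f(q(a))^2$, we have $s(a)\le f(q(a))$ and $s(a)^2\le kq(a)f(q(a))$. Therefore

$$\sum_aq(a)s(a)V(v^a;\hat p,\Sigma')\le\rho K,\qquad \sum_as(a)^2V(v^a;\hat p,\Sigma')\le k\rho K. \tag{13}$$

**Step 3: enforcing (6).** Let $r_c=4\eta\max_as(a)\|v^a_c\|_*$ and $\xi(c)=r_c^2/(2\hat p(c))$. If $\hat p(c)=0$, then $r_c=0$ and we set $\xi(c)=0$. By AM–GM, $\hat p(c)/2+\xi(c)\ge r_c$.

Bounding the maximum over $a$ by a sum, and using (12) and (13), we get

$$\|\xi\|_1\le16\eta^2d\sum_as(a)^2V(v^a;\hat p,\Sigma')\le16\eta^2kd\rho K=:\alpha .$$

If $\alpha\le1/2$, take

$$p=\hat p/2+\xi+(1/2-\|\xi\|_1)e_{a_0}.$$

This distribution satisfies (6). Moreover, $\gamma_\theta(p)-\gamma_\theta(q)\le\varepsilon/2+D\alpha$, and $V(v^a;p,\Sigma)\le4V(v^a;\hat p,\Sigma')$. Hence $F\le\frac52\varepsilon+4\eta\rho K+D\alpha$.

If $\alpha>1/2$, the choice $p=q$, $v=0$ gives $F\le2D\le4D\alpha$.

In both cases, $\min F\le3\varepsilon+4\eta\rho K+4D\alpha$. Letting $\varepsilon\downarrow\varepsilon(n)$ completes the proof. ∎

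*Proof of Theorem 1.* The lower bound is Proposition 1. For the upper bound, put $n=T/\rho^2$ and $\varepsilon=\varepsilon(n)$. Choose $\eta$ so that

$$\rho/\eta=3T\varepsilon+16\rho Dkd.$$

Then $16\eta Dkd\le1$ and $\eta T\varepsilon/\rho\le1/3$. Lemma 3 gives

$$\Lambda_\eta\le3\varepsilon+8(\eta T\varepsilon/\rho)\varepsilon\le6\varepsilon,$$

and Proposition 2 gives the stated bound.

By Lemma 1 and Proposition 1,

$$T\varepsilon(T/\rho^2)\le\rho T\varepsilon(T)\le60\tau\rho\,T\varepsilon(3600\tau^2T)\le3240\,\tau\rho R_T^* .$$

If $T\ge k^2d^2$, then $Dkd\le D\sqrt T\le T\varepsilon(T)$, so the additive term is absorbed. ∎

## C Proofs of Section 4

*Proof of Theorem 2.* Let $K>\kappa_{\rm loc}$ and $\varepsilon=\sqrt{K/n}$. Applying the definition of $\kappa_{\rm loc}$ to $\theta/\varepsilon$ shows that $\varepsilon$ is $n$-attainable. Thus $n\varepsilon(n)^2\le\kappa_{\rm loc}$.

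Conversely, suppose $\sup_nn\varepsilon(n)^2<K$. Fix $\theta\in\mathbb R^d$ and a positive definite $\Sigma\in\mathcal S$. The number $\varepsilon_n=\sqrt{K/n}$ is $n$-attainable, and $\varepsilon_n\theta\in\mathcal L$ for large $n$. We obtain designs $\pi_n$ with $\gamma_\theta(\pi_n)\le1$. For each pair of actions with gaps at most one, we also obtain estimators with $B\le\varepsilon_n$ and $V\le K$.

These estimators satisfy $v_c^\top\Sigma v_c\le K\pi_n(c)$. Along a subsequence, the designs and estimators therefore converge, and the limiting $v_c$ vanishes wherever the limiting design does. The limiting estimators are unbiased with $V\le K$.

For a general $\Sigma$, apply this to $(1-t)\Sigma+t\Sigma_0\succeq(1-t)\Sigma$ and let $t\downarrow0$. Hence $\kappa_{\rm loc}\le K$, which proves convergence.

Both regret bounds now follow from Theorem 1. In a locally observable game, $R_T^*=O(\sqrt T)$ by [5, Theorem 1], so Proposition 1 forces $\kappa_{\rm loc}<\infty$. In any other game, $R_T^*=\tilde\Omega(T^{2/3})$ by [5, Proposition 1], so the upper bound forces $\kappa_{\rm loc}=\infty$. ∎

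## D Proofs of Section 5

*Proof of Theorem 3.* Under global observability, every feature difference has an unbiased estimator. Fix one for each pair. By (2), a large multiple of $\mathbf 1$ is then a feasible $\nu$ for all $(\theta,\Sigma)$. So $\kappa_{\rm glo}<\infty$.

**Upper bound.** Fix $\kappa>\kappa_{\rm glo}$. We claim that

$$\limsup_{\eta\downarrow0}\Lambda_\eta/\sqrt\eta\le2\sqrt\kappa. \tag{14}$$

By Step 1 in the proof of Lemma 3, it suffices to bound $\min F$ along sequences $(\eta_j,q_j,\theta_j,\Sigma_j)$ with $\eta_j\to0$. By compactness, we may assume that $(\theta_j,\Sigma_j)\to(\theta,\Sigma)$.

Pick $a_0\in\mathcal P(\theta)$ and set $x=\psi_{a_0}$. Choose $\nu$ and unbiased estimators $v^a$ of $\psi_a-x$, for all $a\in\mathcal A^*$, such that

$$\gamma_\theta(\nu)<\kappa,\qquad V(v^a;\nu,\Sigma)<1\quad\text{whenever }a\in\mathcal P(\theta).$$

For large $j$, these inequalities also hold at $(\theta_j,\Sigma_j)$. There is also a fixed $g\in(0,D]$ such that $\gamma_{\theta_j}(a)\ge g$ for all $a\notin\mathcal P(\theta)$ and all large $j$.

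Let $C_0=\max_{a,c}\|v^a_c\|_*$. Let $w_j$ be the mass of $q_j$ outside $\mathcal P(\theta)$, and put

$$u_j=\frac{gw_j}{2kD}+4C_0\eta_j.$$

The vector $\sqrt{\eta_j/\kappa}\,\nu+u_j\mathbf 1$ has mass at most $1/2+o(1)$. Complete it to a distribution $p$ using an optimal action for $\theta_j$. Then (6) holds, and

$$\gamma_{\theta_j}(p)-\gamma_{\theta_j}(q_j)\le\sqrt{\eta_j\kappa}+kDu_j-gw_j\le\sqrt{\eta_j\kappa}+O(\eta_j).$$

Actions in $\mathcal P(\theta)$ contribute at most $\sqrt{\eta_j\kappa}$ to the last term of (11). The others contribute at most $\eta_jw_jkC_0^2/u_j=O(\eta_j)$. This proves (14).

Apply Proposition 2 with $\eta=(\rho/T)^{2/3}\kappa^{-1/3}$, and let $\kappa\downarrow\kappa_{\rm glo}$.

**Lower bound.** Let $K>\liminf_nn\varepsilon(n)^3$. Then $\varepsilon=(K/n)^{1/3}$ is $n$-attainable for arbitrarily large $n$. Fix $(\theta,\Sigma)$, take the corresponding design $\pi$, and set $\nu=n\varepsilon^2\pi$. Then $\gamma_\theta(\nu)\le K$. Each pair in $\mathcal P(\theta)$ has an estimator $v$ with $B\le\varepsilon$ and $V(v;\nu,\Sigma)\le1$.

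By global observability, the residual $\psi_a-\psi_b-\sum_cv_c$ equals $\sum_cv'_c$ for some estimator $v'$. A fixed linear right inverse of the map $v'\mapsto\sum_cv'_c$ gives $\|v'_c\|_*\le C_1\varepsilon$, where $C_1$ depends only on the game. Thus $v+v'$ is unbiased, and

$$V(v+v';\nu+\varepsilon\mathbf 1,\Sigma)\le1+kC_1^2\varepsilon.$$

Rescaling the weights gives $\kappa_{\rm glo}\le(1+kC_1^2\varepsilon)(K+kD\varepsilon)$. Letting $n\to\infty$ shows that $\liminf_nn\varepsilon(n)^3\ge\kappa_{\rm glo}$. Proposition 1 gives the claim, since $54\cdot3600^{1/3}<830$.

**Positivity.** Suppose local observability fails. By [5, Appendix A], some edge $[\psi_a,\psi_b]$ of the feature polytope has $\psi_a-\psi_b$ outside the span $W$ of the observation matrices of the actions on that edge. Those actions form $\mathcal P(\theta)$ for some $\theta\in\mathcal L$.

Let $r>0$ be the distance from $\psi_a-\psi_b$ to $W$ in the norm induced by $\Sigma_0$. Every unbiased estimator of $\psi_a-\psi_b$ satisfies $\sum_{c\notin\mathcal P(\theta)}(v_c^\top\Sigma_0v_c)^{1/2}\ge r$. By Cauchy–Schwarz, every $\nu$ feasible for $(\theta,\Sigma_0)$ puts mass at least $r^2$ on actions with positive gap. Hence $\kappa_{\rm glo}>0$. ∎

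## E Implementation

Under (3), semidefinite duality gives

$$\max_{\Sigma\in\mathcal S}\operatorname{tr}(G\Sigma)=\min\Big\{\|u\|_1:u\ge0,\ \sum_ju_jS_j\succeq G\Big\}\qquad\text{for }G\succeq0 .$$

To represent the last term of (5), take $G=\sum_{a,c}q(a)s(a)G_{ac}$ with

$$\begin{pmatrix}G_{ac}&v_c^a\\ (v_c^a)^\top&p(c)\end{pmatrix}\succeq0 .$$

By (2), $\|w\|_*^2=\max_{\Sigma\in\mathcal S}w^\top\Sigma w$. Therefore $\|w\|_*\le t$ holds exactly when some $u\ge0$ satisfies

$$\|u\|_1\le t,\qquad\begin{pmatrix}\sum_ju_jS_j&w\\ w^\top&t\end{pmatrix}\succeq0 .$$

This represents the other terms of (5) and the constraints (6). The resulting program has size polynomial in $k$, $d$ and $m$, and additive accuracy $D/T$ suffices.

Since $\Lambda_\eta\le2D$, the rate is halved at most $\log_2(2T)$ times in total. The set $\mathcal A^*$ is found by linear programming, and (4) requires a one-dimensional search. The algorithm never computes $\tau$, $\varepsilon(n)$, $\kappa_{\rm loc}$ or $\kappa_{\rm glo}$.

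## F Examples, Continued

**Hadamard observers.** Let $x=e_a-e_b$ with $a\ne b$. Then $x=\sum_i(h_i^\top x)h_i/d$. Half of the coefficients $h_i^\top x$ are $\pm2$, and the rest vanish.

Given $\theta$, let $\pi$ be uniform on the actions $(a_0,i)$, where $a_0$ minimizes $\theta(a)$. This design has zero gap. The expansion above gives an unbiased estimator with

$$V\le\frac4d\sum_ih_i^\top\Sigma h_i=4\operatorname{tr}\Sigma\le4d.$$

Conversely, take $\theta=0$ and $\Sigma=I$. Every unbiased estimator has $\sum_c\|v_c\|_2\ge\sum_i|h_i^\top x|/\sqrt d=\sqrt d$. So $V\ge d$ for every design.

Theorem 1 of [5] bounds $\Lambda^*_\eta$ by at least $8L^2\beta^2\min\{d,N\}$. Here $\beta$ bounds the $\ell_1$ norm of the weights that express feature differences through observation vectors, and $N$ counts the actions used. In this game $L\ge1$, $\beta\ge d$ and $N\ge d/2$, so that expression is at least $4d^3$.

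**Composite graph feedback.** The only unbiased estimator of $e_a-e_b$ is $v_c=u^{ab}(c)M_c$. Its second moment is

$$\sum_cu^{ab}(c)^2\,\frac{M_c^\top\Sigma M_c}{\nu(c)}.$$

We have $M_c^\top\Sigma M_c\le1$, with equality for all $c$ at $\Sigma=\mathbf 1\mathbf 1^\top$. Given $S=\mathcal P(\theta)$, all gaps outside $S$ are at most $2$. Equality holds when $\theta=-1$ on $S$ and $\theta=1$ elsewhere. Weights on $S$ cost nothing and can be sent to infinity. Normalizing the remaining weights gives (7).

On the balanced complete bipartite graph, $u^{ab}=(k/2+1)(e_a-e_b)$ when $a$ and $b$ are on the same side. Otherwise,

$$u^{ab}=(k/2+1)\Big(e_a-e_b+\frac w{k/2-1}\Big),$$

where $w=-1$ on the side of $a$ and $w=1$ on the other side. All entries outside $\{a,b\}$ then have modulus $(k+2)/(k-2)$. The maximum in (7) is attained by a pair $S$ from opposite sides with $\pi$ uniform. This gives $\kappa_{\rm glo}=2(k+2)^2$.

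On cycles with $k\equiv1\pmod3$, it is computed in [5] that $\|u^{ab}\|_2^2\le8k$ for all pairs. For adjacent pairs, $\|u^{ab}\|_1=2(k-1)$ and $\|u^{ab}\|_\infty=3$. A uniform $\pi$ in (7) gives $\kappa_{\rm glo}\le16k^2$. An adjacent pair $S$ and Cauchy–Schwarz give $\kappa_{\rm glo}\ge8(k-4)^2$.

*Proof of Proposition 4.* (1) Here $\psi_c=M_c=e_c$, and (3) gives $\operatorname{tr}\Sigma\le1$. Choose a design supported on the actions of gap at most one, with $\pi(c)>0$ and $\pi(c)\ge\Sigma_{cc}/2$ on those actions. It gives $U\le4$.

Now let $\ell_t=-e_b$ in all rounds, with $b$ uniform. The learner sees only zeros until it plays $b$, so $\mathbb P(A_t=b)\le t/k$. Summing over $t\le k$ gives $R_k^*\ge(k-1)/2$.

(2) Put $n=d-1$. Write $\ell=(\ell(0),\ell')$, and let $\mathcal L=\{\ell:|\ell(0)|\le1,\ \|\ell'\|_1\le1\}$. By Kashin's theorem [12], there is a subspace $E\subset\mathbb R^n$ of dimension $n/2$ on which $\|w\|_2\le C_2\|w\|_1/\sqrt n$, with $C_2$ universal. Let $P$ be the orthogonal projection onto $E$, and let $J=\{c:\|Pe_c\|_2^2\ge1/4\}$. Since $\operatorname{tr}P=n/2$, we have $|J|\ge n/3$.

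Action $(a,c,s)\in\{\pm1\}\times J\times\{\pm1\}$ has loss $a\ell(0)$. It reveals $\ell(0)+sn\ell'(c)$ and $(I-P)\ell'$.

Every moment set contains $\Sigma=\operatorname{diag}(0,I/n)$. A component of an estimator with coefficient $u$ on the first observation has $v_c^\top\Sigma v_c\ge u^2n/4$. For an unbiased estimator of $2e_0$, these coefficients sum to $2$. Cauchy–Schwarz gives $V\ge n$, so $\kappa_{\rm loc}\ge n$.

The learner can instead use $(I-P)\ell'$ to compute the shortest vector $w$ with $\|w\|_1\le1$ and $\ell'-w\in E$. Then $\|\ell'-w\|_2\le2C_2/\sqrt n$. With $c$ and $s$ uniform and independent, $\ell(0)+sn(\ell'-w)(c)$ is an observable unbiased estimate of $\ell(0)$. Its second moment is at most $1+12C_2^2$. Online gradient descent on $\mathbb E[a]\in[-1,1]$ therefore has regret $O(\sqrt T)$. ∎

## G Lower Bounds

*Proof of Proposition 1.* Fix a policy with worst-case regret at most $R>0$. Put

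$$r=3R/T,\qquad \varepsilon=18r,\qquad n=3600\tau^2T.$$

We show that $\varepsilon$ is $n$-attainable, which proves the proposition. Fix $\theta\in\mathcal L$ and $\Sigma\in\mathcal S$.

**Step 1: bounded noise.** Define

$$\chi(z)=\min\big\{1,\ (2\tau+1-\|\Sigma^{1/2}z\|_{\mathcal L})_+\big\}.$$

This function is even, and it is $1$-Lipschitz by Lemma 4. Markov's inequality gives $Z:=\mathbb E\chi(g)^2\ge3/4$.

Let $\phi$ be the standard Gaussian density, and let $\zeta$ have density $f=\phi\chi^2/Z$. Then $\mathbb E\zeta=0$ and $\|\Sigma^{1/2}\zeta\|_{\mathcal L}\le3\tau$. For a unit vector $u$, almost everywhere,

$$\partial_u\sqrt f=\sqrt{\phi/Z}\,\big(\partial_u\chi-\chi\,u^\top z/2\big).$$

Its $L^2$ norm is at most $(1+\frac12)/\sqrt Z\le\sqrt3$. Integrating along a segment gives $\|\sqrt{f(\cdot-w)}-\sqrt f\|_{L^2}^2\le3\|w\|_2^2$. The Hellinger affinity between $\zeta$ and $\zeta+w$ therefore satisfies

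$$\int\sqrt{f(z)f(z-w)}\,dz\ge1-\tfrac32\|w\|_2^2. \tag{15}$$

**Step 2: the environments and the design.** For $h\in\mathcal L$, let $\mathbb P_h$ be the law of the history under the losses

$$\ell_t=\frac13\Big(\frac\theta{18}+h+\frac{\Sigma^{1/2}\zeta_t}{3\tau}\Big)\in\mathcal L,$$

where the $\zeta_t$ are independent copies of $\zeta$. Let $\hat\pi$ be the empirical distribution of the actions played. Averaging the regret guarantee over the losses gives

$$\mathbb E_h\,\gamma_{\theta/18+h}(\hat\pi)\le r. \tag{16}$$

Set $\pi=\mathbb E_0\hat\pi$. By (16), $\gamma_\theta(\pi)\le\varepsilon$.

**Step 3: the hardest direction.** Fix $a,b$ with gaps at most $\varepsilon$, and let $x=\psi_a-\psi_b$. Consider estimators that vanish outside the support of $\pi$, and put $N(v)=\sqrt{V(v;\pi,\Sigma)/n}$. By Sion's theorem,

$$E_n(x;\pi,\Sigma)=\max_{h\in\mathcal L}\inf_v\Big\{x^\top h-\sum_cv_c^\top h+N(v)\Big\}.$$

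At a maximizer $h$, the infimum is finite. By homogeneity, $\sum_cv_c^\top h\le N(v)$ for all $v$, and $E_n(x;\pi,\Sigma)=x^\top h$.

The quantity $N(v)$ is the Euclidean norm of the vector $(\Sigma^{1/2}v_c/\sqrt{n\pi(c)})_c$. The Riesz representation theorem therefore provides vectors $z_c$, for $\pi(c)>0$, with

$$M_c^\top h=M_c^\top\Sigma^{1/2}z_c,\qquad \sum_c\pi(c)\|z_c\|_2^2\le\frac1n .$$

For action $c$, passing from $\mathbb P_0$ to $\mathbb P_{\pm h}$ thus has the same effect on the observation as shifting $\zeta_t$ by $\pm3\tau z_c$.

Put $\iota(c)=\frac{27}2\tau^2\|z_c\|_2^2$ if $\pi(c)>0$, and $\iota(c)=1$ otherwise. By (15) and data processing, the two observation laws of action $c$ have affinity at least $1-\iota(c)$. The event $\mathcal G=\{\sum_t\iota(A_t)\le1/32\}$ satisfies

$$\mathbb P_0(\mathcal G^c)\le32\cdot\frac{27\tau^2T}{2n}=0.12 .$$

**Step 4: change of measure.** We use a stopped form of Hellinger subadditivity (compare [10]). Let $\mathbb P'$ generate the observation of round $t$ as $\mathbb P_h$ does if $\sum_{u\le t}\iota(A_u)\le1/32$, and as $\mathbb P_0$ does otherwise. Then $\mathbb P'$ and $\mathbb P_h$ agree on $\mathcal G$.

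Consider a history with unspent budget $\beta\ge0$. We claim that the laws of its continuation under $\mathbb P_0$ and $\mathbb P'$ have affinity at least $1-\beta$. This follows by backward induction. If the next action has $\iota>\beta$, the two laws coincide from then on. Otherwise, their affinity is at least $(1-\iota)(1-\beta+\iota)\ge1-\beta$.

The affinity of $\mathbb P_0$ and $\mathbb P'$ is therefore at least $31/32$. Their total variation distance is at most $\sqrt{1-(31/32)^2}\le1/4$.

Let $\mathcal B_\pm=\{\gamma_{\theta/18\pm h}(\hat\pi)>8r\}$. By (16) and Markov's inequality,

$$\mathbb P_0(\mathcal B_+)\le\mathbb P_0(\mathcal G^c)+\tfrac14+\mathbb P_h(\mathcal B_+)\le0.12+\tfrac14+\tfrac18<\tfrac12 .$$

The same argument with $-h$ gives $\mathbb P_0(\mathcal B_-)<1/2$.

**Step 5: conclusion.** Some realization $\hat\pi$ lies outside both events. For this realization,

$$\begin{aligned}16r&\ge(H\hat\pi-\psi_b)^\top(\theta/18+h)+(H\hat\pi-\psi_a)^\top(\theta/18-h)\\&=x^\top h+\frac{2\gamma_\theta(\hat\pi)-\gamma_\theta(a)-\gamma_\theta(b)}{18}\ \ge\ x^\top h-2r .\end{aligned}$$

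Hence $E_n(x;\pi,\Sigma)\le18r=\varepsilon$. The design $\pi$ does not depend on the pair $(a,b)$, so $\varepsilon=54R/T$ is $n$-attainable. ∎
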